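# Local Variable Selection Without Adaptive Weights in Spatially Varying Coefficient Regression Models

Claude

*Autonomous unpublished manuscript*

## 0.1. Model

Let $(s_i,x_i)$, $i=1,\dots,n$, be independent and identically distributed, where the location $s_i$ has density $f$ on $D\subset\mathbb R^2$ and $x_i\in\mathbb R^p$ is a vector of covariates. The responses are

$$y_i=x_i'\beta(s_i)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}N(0,\sigma^2), \tag{1}$$

with $\sigma>0$ and errors independent of the design $\{(s_i,x_i)\}$. The coefficients are estimated at an interior point $s$ of $D$ with bandwidth $h$. The number $p$ is fixed unless stated otherwise, and the following conditions hold throughout.

- **(C1)** $f$ is continuously differentiable near $s$, and $f(s)>0$.
- **(C2)** $\mathrm E(x_ix_i'\mid s_i)=\Psi$ is positive definite and does not depend on location, and $\mathrm E(\|x_i\|^4\mid s_i)$ is bounded.
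- **(C3)** Each $\beta_j$ is twice continuously differentiable near $s$. Either $\beta_j(s)\ne0$, in which case $j$ belongs to the relevant set $A$, or $\beta_j$ vanishes near $s$.
- **(C4)** $h\to0$ and $r:=(nh^2)^{-1/2}\to0$.

Brooks (n.d.) and Brooks et al. (2014) select covariates at $s$ by penalizing the locally linear fit of Wang et al. (2008), with each coefficient grouped with its two slopes. Their oracle property, at $h\asymp n^{-1/6}$, needs small penalty weights on relevant groups and large weights on the others. As in Zou (2006) and Wang and Leng (2008), the weights come from a pilot fit. The usual alternative is a nonconvex penalty (Fan and Li, 2001; Thakur et al., 2026), because a constant lasso penalty that is strong enough to select also biases the coefficients it keeps. Bellec (2018) and Celentano and Montanari (2022) prove barriers for general convex penalties, but these concern the error of the whole fitted vector. In local regression only one number per group is reported, and the other coordinates are free to be biased.

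This suggests a question. *Can a fixed convex penalty, one that does not depend on the responses, have the local oracle property?* The answer has three parts.

1. For the locally linear fit, the bandwidth $n^{-1/6}$ is exactly the dividing line. Suppose $\nabla(f\beta_j)(s)\neq0$ for $j\in A$. Then some fixed convex penalty has the oracle property at $\beta$ and all its submodels if and only if $nh^6\to\infty$ (Corollary 1.6). For one covariate and convergent $nh^6$, Theorem 1.4 gives the exact trade-off between selection and shrinkage.
2. The barrier disappears if the kernel is used as a regressor instead of as a weight. Under the irrepresentable condition, the ordinary group lasso with equal weights then selects consistently and has the limit law of Brooks et al. (2014) at $h\asymp n^{-1/6}$ (Theorem 1.7). It uses no pilot fit and no refit.
3. One necessary and sufficient condition decides, for a general local fit, whether a suitable convex penalty exists (Theorem 1.5). It involves no irrepresentable condition.

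## 0.2. Estimation

A *local fit* consists of a bounded weight function $W\ge0$ vanishing off the unit disc, a bounded basis $b=(b_1,\dots,b_q)'$ on the disc with $b_1\equiv1$, and a vector $\ell\in\mathbb R^q$ with $\ell_1=1$. We require $S=\int Wbb'$ to be positive definite. Put

$$u_i=(s_i-s)/h,\qquad w_i=r^2W(u_i),\qquad z_i=x_i\otimes b(u_i).$$

With $\zeta=(\zeta_1',\dots,\zeta_p')'$ and $\zeta_j\in\mathbb R^q$, let $\hat\zeta$ minimize

$$Q(\zeta)=\tfrac12\sum_{i=1}^n w_i(y_i-z_i'\zeta)^2+P_n(\zeta). \tag{2}$$

The estimate of $\beta_j(s)$ is $\hat\beta_j=\ell'\hat\zeta_j$. A *fixed convex penalty* is a sequence of closed proper convex functions $P_n$ that may depend on the design but not on the responses. It need not be separable. With $G=\sum w_iz_iz_i'$ and $g=\sum w_iz_iy_i$, the minimizers of (2) are the solutions of

$$g-G\hat\zeta\in\partial P_n(\hat\zeta). \tag{3}$$

Let $K\geq0$ be a bounded, radially symmetric kernel that vanishes off the unit disc and is not almost everywhere constant on it. Write $\kappa_0=\int K$, $\kappa_2=\int u_1^2K$ and $\nu_0=\int K^2$. Three fits are of particular interest.

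| Fit | $W(u)$ | $b(u)'$ | $\ell'$ |
|---|---|---|---|
| locally constant | $K(u)$ | $1$ | $1$ |
| locally linear | $K(u)$ | $(1,u_1,u_2)$ | $(1,0,0)$ |
| kernel-augmented | $1\{\lVert u\rVert\le1\}$ | $(1,u_1,u_2,K(u))$ | $(1,0,0,\nu_0/\kappa_0)$ |

The second is Brooks's fit, up to a rescaling of the slopes that does not change the class of convex penalties.

The unpenalized estimate is $\tilde\zeta=G^{-1}g$. The oracle estimate $\zeta^\circ$ has $\zeta_A^\circ=G_{AA}^{-1}g_A$ and is zero off $A$, where subscripts select groups. Define $\tilde\beta$ and $\beta^\circ$ by applying $\ell'$ to each group. A penalty has the *oracle property* at $\beta$ if

$$\Pr(\hat\zeta_j=0\text{ for all }j\notin A)\to1\qquad\text{and}\qquad\hat\beta_A-\beta_A^\circ=o_p(r).$$

A *submodel* of $\beta$ is obtained by replacing some of its component surfaces, possibly none or all, by zero.

The population quantities are

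$$S_h=\int W(u)b(u)b(u)'f(s+hu)\,du,\qquad \zeta_j^*=S_h^{-1}\int W(u)b(u)\,(f\beta_j)(s+hu)\,du .$$

Let the columns of $N$ be a basis of $\{\zeta\in\mathbb R^q:\ell'\zeta=0\}$. For positive definite $V$, put $B(V)=(N'VN)^{-1/2}N'V$. The range of $N$ is the $V$-orthogonal complement of $V^{-1}\ell$, so $B=B(V)$ satisfies

$$V=\frac{\ell\ell'}{\ell'V^{-1}\ell}+B'B,\qquad BV^{-1}B'=I,\qquad \ell'V^{-1}B'=0. \tag{4}$$

The deciding quantity is

$$\eta_j=\|B(S_h)\zeta_j^*\|, \tag{5}$$

with $\eta_j=0$ if $q=1$. It is the length of the projection of the $j$th surface onto the local functions that contribute nothing to the reported value.

For the locally linear fit take $N=(e_2,e_3)$, where $e_k$ is the $k$th unit vector. Then $N'S_h\zeta_j^*=\kappa_2h\nabla(f\beta_j)(s)+o(h)$ and $N'S_hN\to\kappa_2f(s)I$. Since $h^2/r=(nh^6)^{1/2}$,

$$\frac{\eta_j^2}{r}=(nh^6)^{1/2}\left\{\frac{\kappa_2\|\nabla(f\beta_j)(s)\|^2}{f(s)}+o(1)\right\}. \tag{6}$$

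# 1. Asymptotics

## 1.1. Consistency

We first record standard facts about the unpenalized fit. Let $\hat S=\sum w_ib(u_i)b(u_i)'$, $T=\int W^2bb'$ and $\omega=g-G\zeta^*$.

**Lemma 1.1.** *For any local fit:*

*(a) $S_h=f(s)S+O(h)$ and $\zeta_j^*=\beta_j(s)e_1+O(h)$. For $j\notin A$ and large $n$, $\zeta^*_j=0$.*

*(b) Each of $G-\Psi\otimes S_h$, $\hat S-S_h$, $\omega$, $\tilde\zeta-\zeta^*$ and $\zeta^\circ-\zeta^*$ is $O_p(r)$.*

*(c) For the locally linear and kernel-augmented fits, if $nh^6=O(1)$ then*

$$\sqrt{nh^2f(s)}\left\{\beta^\circ_A-\beta_A(s)-\frac{\kappa_2h^2}{2\kappa_0}\Delta\beta_A(s)\right\}\xrightarrow{d}N\!\left(0,\ \frac{\sigma^2\nu_0}{\kappa_0^{2}}\Psi_{AA}^{-1}\right), \tag{7}$$

*where $\Delta$ is the Laplacian.*

*Proof.* Part (a) follows from (C1), (C3) and $b_1\equiv1$.

For (b), $G$ and $\hat S$ have means $\Psi\otimes S_h$ and $S_h$, and their entries have variance $O(nr^4h^2)=O(r^2)$. Next,

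$$\omega=\sum_iw_iz_i\varepsilon_i+\sum_iw_iz_i\sum_{j\in A}x_{ij}\{\beta_j(s_i)-b(u_i)'\zeta_j^*\}. \tag{8}$$

*First term.* Given the design, it is centered normal with covariance $r^2\{\sigma^2f(s)\Psi\otimes T+o_p(1)\}$. The matrix $T$ is positive definite because $S$ is.

*Second term.* It has mean zero by (C2) and the definition of $\zeta^*_j$. By (a), its entries have variance $O(r^2h^2)$.

Thus $\omega/r$ is asymptotically normal. The rest of (b) follows from $\tilde\zeta-\zeta^*=G^{-1}\omega$ and $\zeta_A^\circ-\zeta^*_A=G_{AA}^{-1}\omega_A$.

For (c), the locally linear fit has $S=\mathrm{diag}(\kappa_0,\kappa_2,\kappa_2)$. The kernel-augmented fit has $Se_4=\int Kb=\kappa_0\ell$, that is,

$$S^{-1}\ell=e_4/\kappa_0. \tag{9}$$

In both cases $W(u)\,\ell'S^{-1}b(u)=K(u)/\kappa_0$. Hence $\ell'S^{-1}TS^{-1}\ell=\nu_0/\kappa_0^2$, which gives the covariance in (7).

Both bases contain $1,u_1,u_2$, and $\ell_2=\ell_3=0$. So the affine Taylor part of $\beta_j(s+hu)$ contributes exactly $\beta_j(s)$ to $\ell'\zeta_j^*$. The remainder contributes

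$$\frac{h^2}{2\kappa_0}\int K(u)\,u'\nabla^2\beta_j(s)u\,du+o(h^2)=\frac{\kappa_2h^2}{2\kappa_0}\Delta\beta_j(s)+o(r).\qquad\square$$

For fixed $p$, the matrices $G$ and $\hat S$ are invertible with probability tending to one, and we work on that event. Put $\Lambda=I_p\otimes\ell'$, $\mathbf N=I_p\otimes N$,

$$M=(\Lambda G^{-1}\Lambda')^{-1},\qquad \mathbf B=(\mathbf N'G\mathbf N)^{-1/2}\mathbf N'G.$$

As in (4), $G=\Lambda'M\Lambda+\mathbf B'\mathbf B$. Both matrices are smooth functions of $G$, so Lemma 1.1 gives

$$M\xrightarrow{p}M_\infty=\frac{f(s)\Psi}{\ell'S^{-1}\ell},\qquad \mathbf B=\Psi^{1/2}\otimes B(S_h)+O_p(r). \tag{10}$$

The next inequality limits how much shrinkage the unreported coordinates can absorb.

**Lemma 1.2.** *Apply one convex penalty to two response vectors on the same design, and mark the estimates from the second with a superscript $0$. Then*

$$(\hat\beta-\hat\beta^0)'M\{(\hat\beta-\hat\beta^0)-(\tilde\beta-\tilde\beta^0)\}\le\tfrac14\|\mathbf B(\tilde\zeta-\tilde\zeta^0)\|^2 .$$

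*Proof.* Let $\hat\gamma=\hat\zeta-\hat\zeta^0$ and $\tilde\gamma=\tilde\zeta-\tilde\zeta^0$. By (3), $G(\tilde\zeta-\hat\zeta)\in\partial P_n(\hat\zeta)$, and likewise for the second sample. The subdifferential of a convex function is monotone, so $\hat\gamma'G(\tilde\gamma-\hat\gamma)\ge0$. Substituting the decomposition of $G$ gives

$$(\Lambda\hat\gamma)'M(\Lambda\hat\gamma-\Lambda\tilde\gamma)\le(\mathbf B\hat\gamma)'(\mathbf B\tilde\gamma-\mathbf B\hat\gamma)\le\tfrac14\|\mathbf B\tilde\gamma\|^2.\qquad\square$$

Write $\Pr_0$ for probability when all coefficient surfaces are zero.

**Theorem 1.3.** *Let $A\neq\emptyset$ and $\max_j\eta_j^2=O(r)$. If a fixed convex penalty satisfies $\Pr_0(\hat\beta=0)\to1$, then under $\beta$,*

$$\|\hat\beta-\tilde\beta\|/r\xrightarrow{p}\infty .$$

*The same holds along any subsequence on which the hypotheses hold.*

*Proof.* We compare the data with pure noise. Let the second sample in Lemma 1.2 consist of independent copies of the errors, and set

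$$d=\tilde\beta-\hat\beta,\qquad a=M_\infty\beta(s)\ne0,\qquad \eta_*=\|\{\Psi^{1/2}\otimes B(S_h)\}\zeta^*\|.$$

By hypothesis $\eta_*^2=O(r)$. Lemma 1.1 and (10) give

$$\|\mathbf B(\tilde\zeta-\tilde\zeta^0)\|^2=\{\eta_*+O_p(r)\}^2=\eta_*^2+o_p(r).$$

On $\{\hat\beta^0=0\}$, Lemma 1.2 therefore reads $\hat\beta'M(\tilde\beta^0-d)\le\eta_*^2/4+o_p(r)$.

Fix $C$ and let $E_n=\{\|d\|\le Cr\}$. On $E_n$ we have $\hat\beta=\beta(s)+o_p(1)$ and $\tilde\beta^0-d=O_p(r)$. So on $E_n\cap\{\hat\beta^0=0\}$,

$$U_n:=\frac{a'\tilde\beta^0}{r}\le\frac{a'd}{r}+\frac{\eta_*^2}{4r}+o_p(1). \tag{11}$$

The first two terms on the right are bounded on $E_n$, and $\Pr(\hat\beta^0=0)\to1$. Hence $\Pr(E_n,\ U_n>C')\to0$ for some constant $C'$.

Given the design, $U_n$ is independent of $E_n$. It is also centered normal, with a variance that converges in probability to a positive constant. By bounded convergence,

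$$\Pr(E_n,\ U_n>C')=c'\Pr(E_n)+o(1)$$

for some $c'>0$. Thus $\Pr(E_n)\to0$ for every $C$. $\square$

By (6), the theorem applies to the locally linear fit at $h\asymp n^{-1/6}$. There, any fixed convex penalty that selects consistently loses the rate $n^{-1/3}$ at every $\beta$ with $A\ne\emptyset$.

## 1.2. Selection

Since bounded shrinkage rules out consistent selection at that bandwidth, one may ask how much selection it allows. Take $p=1$ and the locally linear fit. Then $\tilde\beta$ has asymptotic standard error $r\sqrt v$, where $v=\sigma^2\nu_0/\{\kappa_0^2f(s)\Psi\}$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.4.** *For the locally linear fit with $p=1$, suppose $\beta(s)\neq0$ and $(nh^6)^{1/2}\to c\in[0,\infty)$. Let $\delta\ge0$ and*

$$t^*=\frac{c\,\kappa_2\|\nabla(f\beta)(s)\|^2}{4\kappa_0f(s)^2\,|\beta(s)|\sqrt v}.$$

*Consider the fixed convex penalties for which $|\hat\beta-\tilde\beta|\le\{\delta+o_p(1)\}r\sqrt v$ under both $\beta$ and $-\beta$. Over this class,*

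$$\sup\ \limsup_{n}\ \Pr\nolimits_0(\hat\beta=0)=2\Phi(\delta+t^*)-1 .$$

*Proof.* The bound comes from (11), and a norm penalty approaches it. Here $a=\kappa_0f(s)\Psi\beta(s)$ and $\eta_*^2=\Psi\eta_1^2$, so (6) gives

$$\eta_*^2/(4r)\to t^*|a|\sqrt v. \tag{12}$$

*Upper bound.* The derivation of (11) did not use selection consistency. Apply it to $\beta$ and to $-\beta$, with the same noise sample and with $C=\delta\sqrt v+1$, so that $\Pr(E_n)\to1$ in both cases. Outside an event of vanishing probability, $\hat\beta^0=0$ then implies

$$|\tilde\beta^0|/(r\sqrt v)\le\delta+t^*+o_p(1).$$

The bound follows because $\tilde\beta^0/(r\sqrt v)\xrightarrow{d}N(0,1)$.

*Lower bound.* In the coordinates $m=M^{1/2}\ell'\zeta$ and $\xi=\mathbf B\zeta$, the loss is $\frac12(m-\tilde m)^2+\frac12\|\xi-\tilde\xi\|^2$ plus a constant. Let $\theta=r\sqrt{Mv}$. If $t^*=0$, the penalty $\delta\theta|m|$ soft-thresholds $\tilde m$ and attains the bound. Otherwise fix $t\in(0,t^*)$ and take

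$$P_n=\delta\theta|m|+\max\{t\theta|m|,\ \eta_*\|\xi\|/2\}.$$

The minimizer is zero whenever

$$\|\tilde\xi\|\le\eta_*/2\qquad\text{and}\qquad|\tilde m|\le\theta\{\delta+t(1-2\|\tilde\xi\|/\eta_*)\}.$$

Under $\Pr_0$, we have $\|\tilde\xi\|/\eta_*=O_p(r^{1/2})$ and $\tilde m/\theta\xrightarrow{d}N(0,1)$. So this event has limiting probability $2\Phi(\delta+t)-1$.

Under $\pm\beta$, consider the point

$$\check m=\tilde m-\delta\theta\,\mathrm{sgn}(\tilde m),\qquad \check\xi=\left(1-\frac{\eta_*}{2\|\tilde\xi\|}\right)\tilde\xi .$$

Since $\|\tilde\xi\|=\eta_*+O_p(r)$, the second argument of the maximum at this point is $(\eta_*^2/4)\{1+o_p(1)\}$. By (12), the first is $(t/t^*)(\eta_*^2/4)\{1+o_p(1)\}$. With probability tending to one the second is strictly larger, and $\check m$ has the sign of $\tilde m$. The gradient of $P_n$ is then $(\tilde m-\check m,\ \tilde\xi-\check\xi)$. So this point is the minimizer, and $|\hat\beta-\tilde\beta|=\delta r\sqrt v$. Now let $t\uparrow t^*$. $\square$

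The slope of $f\beta$ thus buys a selection threshold of $t^*$ standard errors without any shrinkage, and no convex penalty buys more.

## 1.3. Oracle property

We now construct a penalty for the case in which Theorem 1.3 does not apply. Let $q\ge2$, and let $\bar\eta=\bar\eta_n>0$ be a bounded sequence with $\bar\eta^2/r\to\infty$. Put

$$\mu=(r/\bar\eta^2)^{1/4},\qquad\tau=\mu\bar\eta .$$

Then $\mu\to0$, $\tau=o(\bar\eta)$, $r=o(\bar\eta)$ and $\mu\tau^2/r\to\infty$.

Let $\hat\Psi=n^{-1}\sum x_ix_i'$, with smallest eigenvalue $\psi$. Let $\hat B=B(\hat S)$ and $\xi_j=\hat B\zeta_j$. Define

$$P_n(\zeta)=\frac\mu2\sum_{j,k}(\hat\Psi-\psi I)_{jk}\,\xi_j'\xi_k+\mu\psi\sum_j\rho(\zeta_j), \tag{13}$$

where

$$\rho(\zeta_j)=\tau\max\{\|\xi_j\|,\ \tau|\ell'\zeta_j|\}+\tfrac12(\|\xi_j\|-\tau)_+^2 .$$

The quadratic form is nonnegative and $\rho$ is convex, so this is a fixed convex penalty. The function $\rho$ is a variant of the reversed Huber penalty (Owen, 2007). It can also be read as a ridge penalty plus the concave penalty of Zhang (2010), as in Huang et al. (2016). Here the ridge is arranged to shrink only the unreported coordinates.

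**Theorem 1.5.** *(a) The penalty (13) has the oracle property at every $\beta$ such that $\liminf_n\eta_j/\bar\eta>0$ for all $j\in A$.*

*(b) For any local fit and any $\beta$, some fixed convex penalty has the oracle property at all submodels of $\beta$ if and only if*

$$\sqrt{nh^2}\,\eta_j^2\to\infty\qquad\text{for every }j\in A. \tag{14}$$

*Proof.* For (a), we exhibit a candidate and check (3). Let $\check\zeta$ be zero off $A$, with

$$\check\zeta_A=(G_{AA}+\mu\hat\Psi_{AA}\otimes\hat B'\hat B)^{-1}g_A=O_p(1).$$

Writing $\check\xi_j=\hat B\check\zeta_j$, this says

$$(g-G\check\zeta)_A=G_{AA}(\zeta^\circ_A-\check\zeta_A)=\mu(\hat\Psi_{AA}\otimes\hat B')\check\xi_A. \tag{15}$$

Lemma 1.1 and $\hat\Psi=\Psi+O_p(n^{-1/2})$ give $G=\hat\Psi\otimes\hat S+O_p(r)$. Hence

$$\zeta_j^\circ-\check\zeta_j=\mu\hat S^{-1}\hat B'\check\xi_j+O_p(\mu r),\qquad j\in A. \tag{16}$$

*Reported values.* Multiply (16) by $\ell'$. By (4) the main term vanishes, so $\ell'\check\zeta_j-\beta_j^\circ=O_p(\mu r)=o_p(r)$.

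*Relevant groups.* Multiply (16) by $\hat B$. By (4),

$$(1+\mu)\check\xi_j=\hat B\zeta_j^\circ+O_p(\mu r)=B(S_h)\zeta_j^*+O_p(r).$$

So with probability tending to one, $\|\check\xi_j\|>\tau\max\{1,|\ell'\check\zeta_j|\}$ for all $j\in A$. Near such a point $\rho(\zeta_j)=\frac12\|\xi_j\|^2+\frac12\tau^2$. The gradient of $P_n$ in group $j$ is then $\mu\sum_{k\in A}\hat\Psi_{jk}\hat B'\check\xi_k$, which agrees with (15).

*Irrelevant groups.* For $k\notin A$, Lemma 1.1 gives $(g-G\zeta^\circ)_k=O_p(r)$. With (16),

$$(g-G\check\zeta)_k=\mu\sum_{j\in A}\hat\Psi_{kj}\hat B'\check\xi_j+O_p(r).$$

The main term is exactly the gradient in group $k$ of the quadratic form in (13). It remains to show that the $O_p(r)$ remainder lies in $\mu\psi\,\partial\rho(0)$. By the first identity in (4), there is a constant $c_0>0$ such that, with probability tending to one,

$$\rho(\zeta_k)\ge\tau^2\max\{\|\hat B\zeta_k\|,|\ell'\zeta_k|\}\ge c_0\tau^2\|\zeta_k\|\qquad\text{for all }\zeta_k.$$

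So $\mu\psi\,\partial\rho(0)$ contains the ball of radius $c_0\psi\mu\tau^2$ about zero. This suffices because $\mu\tau^2/r\to\infty$ and $\psi$ has a positive limit.

Thus $\check\zeta$ satisfies (3) with probability tending to one. Since $Q$ is strictly convex, $\hat\zeta=\check\zeta$, which proves (a).

For (b), suppose $A\neq\emptyset$, since otherwise the penalty $\|\zeta\|$ will do. If (14) holds, apply (a) with $\bar\eta=\min_{j\in A}\eta_j$. This covers every submodel, because $\eta_j$ depends on no surface other than $\beta_j$.

If (14) fails, then $\eta_j^2=O(r)$ along a subsequence for some $j\in A$. The oracle property at the zero submodel gives $\Pr_0(\hat\beta=0)\to1$. At the submodel that keeps only $\beta_j$, the oracle property and Lemma 1.1 give $\hat\beta-\tilde\beta=O_p(r)$. Together these contradict Theorem 1.3. $\square$

**Corollary 1.6.** *Let $A\ne\emptyset$, and ask for the oracle property at all submodels of $\beta$.*

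*(a) For the locally constant fit, no fixed convex penalty has it.*

*(b) For the locally linear fit, $nh^6\to\infty$ is necessary. If $\nabla(f\beta_j)(s)\ne0$ for all $j\in A$, it is also sufficient, and (13) with $\bar\eta=h$ works.*

*(c) If $Se_1$ is not a multiple of $\ell$, then (13) with $\bar\eta=1$ works at every bandwidth satisfying (C4). This includes the kernel-augmented fit and the usual locally quadratic fit.*

*Proof.* Part (a) holds because $\eta_j=0$, and (b) follows from (6). In (c), $N'Se_1\neq0$, so

$$\eta_j\to f(s)^{1/2}|\beta_j(s)|\,\|B(S)e_1\|>0,\qquad j\in A.$$

The kernel-augmented fit qualifies by (9). The locally quadratic fit has $\ell=e_1$, while the entry of $Se_1$ for $u_1^2$ is $\kappa_2\ne0$. $\square$

The penalties in (b) and (c) use no knowledge of $\beta$. For the kernel-augmented fit, the ordinary group lasso of Yuan and Lin (2006) is already enough. It needs the irrepresentable condition of Zhao and Yu (2006): for some $\epsilon>0$,

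$$\max_{k\notin A}\left|\Psi_{kA}\Psi_{AA}^{-1}\,\mathrm{sgn}\,\beta_A(s)\right|\le1-\epsilon. \tag{17}$$

**Theorem 1.7.** *Use the kernel-augmented fit with $P_n(\zeta)=\lambda\sum_j\|\zeta_j\|$, and assume (17).*

*(a) If $\lambda/r\to\infty$ and $\lambda(h+\lambda)=o(r)$, the oracle property holds at $\beta$. If also $nh^6=O(1)$, then $\hat\beta_A$ satisfies (7) in place of $\beta_A^\circ$.*

*(b) Let $p\to\infty$, with $A$, $\beta_A$, the law of $(s_i,x_{iA})$ and $\epsilon$ fixed. Suppose the covariates are uniformly bounded and the irrelevant surfaces vanish on a common fixed neighborhood of $s$. Then (a) remains true if, in addition, $\lambda/(r\sqrt{\log p})\to\infty$.*

*Proof.* We solve the problem restricted to $A$ and then check the other groups, as in Bach (2008) and Wainwright (2009). Note that $\lambda\to0$.

Let $\check\zeta$ minimize $Q$ among vectors that vanish off $A$. Then

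$$\check\zeta_A-\zeta_A^\circ=-\lambda G_{AA}^{-1}\pi_A, \tag{18}$$

where $\|\pi_j\|\le1$, and $\pi_j=\check\zeta_j/\|\check\zeta_j\|$ if $\check\zeta_j\ne0$. By Lemma 1.1, $\check\zeta_j=\beta_j(s)e_1+O_p(h+\lambda)$. It follows that

$$\pi_j=\mathrm{sgn}\{\beta_j(s)\}\,e_1+O_p(h+\lambda),\qquad j\in A.$$

*Reported values.* Substitute this and $G_{AA}^{-1}=f(s)^{-1}\Psi_{AA}^{-1}\otimes S^{-1}+O_p(h+r)$ into (18). With $\check\beta_j=\ell'\check\zeta_j$,

$$\check\beta_A-\beta_A^\circ=-\frac{\lambda\,\ell'S^{-1}e_1}{f(s)}\,\Psi_{AA}^{-1}\,\mathrm{sgn}\,\beta_A(s)+O_p\{\lambda(h+\lambda)\}.$$

The leading term is the familiar lasso bias. By (9), $\ell'S^{-1}e_1=e_4'e_1/\kappa_0=0$, so it vanishes and $\check\beta_A-\beta^\circ_A=o_p(r)$.

*Irrelevant groups.* For $k\notin A$,

$$\begin{aligned}(g-G\check\zeta)_k&=\omega_k-G_{kA}(\zeta_A^\circ-\zeta_A^*)+\lambda G_{kA}G_{AA}^{-1}\pi_A\\&=\lambda\{\Psi_{kA}\Psi_{AA}^{-1}\,\mathrm{sgn}\,\beta_A(s)\}e_1+o_p(\lambda).\end{aligned} \tag{19}$$

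By (17), all these vectors have norm less than $\lambda$ with probability tending to one, and then $\check\zeta$ satisfies (3).

All minimizers of $Q$ have the same fitted values within the window, and hence the same $g-G\zeta$. The strict inequalities force each minimizer to vanish off $A$. Since $G_{AA}$ is invertible, $\hat\zeta=\check\zeta$. With Lemma 1.1(c), this proves (a).

*Growing $p$.* The restricted problem is unchanged, so it suffices to make (19) uniform in $k$. Each entry of $G_{kA}-\Psi_{kA}\otimes S_h$, and each entry of the second term of (8), is a sum of independent centered variables. These variables are bounded by $Cr^2$ and have total variance at most $Cr^2$, with $C$ independent of $k$. Since $r\sqrt{\log p}\to0$, Bernstein's inequality and a union bound show that the largest entry is $O_p(r\sqrt{\log p})$.

Given the design, the entries of the first term of (8) are centered normal with variances at most $C\sum w_i^2=O_p(r^2)$. Their maximum is also $O_p(r\sqrt{\log p})=o_p(\lambda)$. The entries of $\Psi_{kA}$ are uniformly bounded, so (19) holds uniformly. $\square$

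The cancellation has a simple explanation. A relevant group points almost exactly along $e_1$, so its Euclidean norm exerts almost no force on the kernel column. The normal equation of that column is the usual kernel-weighted estimating equation, and it survives the penalty. Adding a regressor to enforce an estimating equation is a known device in doubly robust estimation (Bang and Robins, 2005). Here the grouping leaves that regressor nearly unpenalized when its covariate is relevant, and removes it otherwise.

Like other oracle properties, these results hold at fixed coefficient surfaces and are not uniform as $\beta_j(s)\to0$ (Leeb and Pötscher, 2008). They also take $\Psi$ to be constant, as in Brooks (n.d.), whereas Brooks et al. (2014) let it vary with location.

For the Epanechnikov kernel $K(u)=\frac34(1-\|u\|^2)_+$ we have $\nu_0/\kappa_0=1/2$, so the estimate in Theorem 1.7 is $\hat\beta_j=\hat\zeta_{j1}+\hat\zeta_{j4}/2$. At $h\asymp n^{-1/6}$, part (a) holds for $\lambda=n^{\alpha}$ with any $\alpha\in(-1/3,-1/6)$. In part (b), a suitable $\lambda$ exists whenever $\log p=o(n^{1/3})$, which includes dimensions where an unpenalized pilot fit is not defined.

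# 2. References

Bach, F. (2008). Consistency of the group lasso and multiple kernel learning. *Journal of Machine Learning Research 9*, 1179–1225.

Bang, H. and J. M. Robins (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics 61*, 962–973.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Brooks, W. (n.d.). Local variable selection and parameter estimation of spatially varying coefficient regression models. Manuscript.

Brooks, W., J. Zhu, and Z. Lu (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Celentano, M. and A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics 50*, 170–196.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association 96*, 1348–1360.

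Huang, J., P. Breheny, S. Lee, S. Ma, and C.-H. Zhang (2016). The Mnet method for variable selection. *Statistica Sinica 26*, 903–923.

Leeb, H. and B. M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics 142*, 201–211.

Owen, A. B. (2007). A robust hybrid of lasso and ridge regression. *Contemporary Mathematics 443*, 59–72.

Thakur, D., L. Zhao, and S. Bandyopadhyay (2026). Local variable and neighborhood selection for firearm fatality in the Southeast USA. arXiv:2601.19044.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory 55*, 2183–2202.

Wang, H. and C. Leng (2008). A note on adaptive group lasso. *Computational Statistics and Data Analysis 52*, 5277–5286.

Wang, N., C.-L. Mei, and X.-D. Yan (2008). Local linear estimation of spatially varying coefficient models: an improvement on the geographically weighted regression technique. *Environment and Planning A 40*, 986–1005.

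Yuan, M. and Y. Lin (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B 68*, 49–67.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics 38*, 894–942.

Zhao, P. and B. Yu (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research 7*, 2541–2563.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association 101*, 1418–1429.
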